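# The function space of recurrent networks: A Lie bracket approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous time, a recurrent neural network (RNN) expands as a linear function of the signature of its input. We solve the converse problem: which such expansions come from networks of bounded norm and arbitrary width? The answer is a growth condition along Lie brackets, which determines the least possible network norm up to a factor depending only on the input dimension. Up to rescaling, the resulting class is the unit ball of an explicit reproducing kernel Hilbert space, and no kernel gives a smaller one. In the space of the signature kernel, by contrast, networks form a meagre set. We also obtain a computable penalty that makes RNN training equivalent to kernel regression, and the convergence of Sussmann's product expansion for analytic vector fields.

## 1 Introduction

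Residual RNN are discretizations of differential equations driven by their input (Chen et al., 2018; Kidger et al., 2020). Fermanian et al. (2021) used this fact to expand the output of a RNN on the signature of the input, that is, on its iterated integrals. They proved that, for small weights, the expansion lies in the reproducing kernel Hilbert space (RKHS) of a signature kernel, and they proposed the norm of that space as a regularizer.

An inclusion does not say which functions the networks compute. The space could be far too large, and a function of small RKHS norm could require huge weights. Universal approximation theorems do not settle the matter, because they let the weights diverge. For shallow ReLU networks, the functions of bounded norm and unbounded width have an intrinsic description (Ongie et al., 2020). We give such a description for RNN.

**Contributions.** We characterize the signature expansions of analytic controlled systems of any state dimension, with absolute constants (Theorem 1). For RNN, we show that the same condition describes both the infinitely wide tanh networks of bounded norm and the unit ball of a *tree kernel* (Theorem 2). No weighting of the levels of the signature gives this space (Theorem 3). A matrix iteration then provides a penalty that reproduces the tree kernel norm exactly (Theorem 4). The characterization applies to the expansions of networks with arbitrary weights. As an identity between functions, it holds on inputs of length at most a constant divided by the network norm.

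**Related works.** Signature expansions of control systems are the series of Chen and Fliess (Fliess, 1981). Besides Fermanian et al. (2021), Hanson and Raginsky (2024) use them for generalization bounds. Classical realization theory treats finite state dimension, under a finite Lie rank condition (Fliess, 1983). In that setting, growth conditions along Lie polynomials appear in Reutenauer (1986) and Jakubczyk (2000). We make no rank assumption, and factorial growth of the coefficients is then insufficient. Wang et al. (2023) prove an inverse theorem of another kind, a necessary condition on memory decay.

Our tools include tree expansions (Butcher, 1972; Gubinelli, 2010), recently used for learning by Glückstad et al. (2025) and Ali and Feng (2025). We also use the product expansion of Sussmann (1986), whose coordinates solve a polynomial system (Grayson and Grossman, 1990). Our kernel solves a nonlinear version of the equation of Salvi et al. (2021), similar to those derived from random networks by Muça Cirone et al. (2023). The method of Proposition 1 is classical, and Proposition 2 is Sussmann's. The new ingredients are Propositions 3 and 4.

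**Mathematical context.** Let $d\ge1$, $D=d+1$ and $\mathcal A=\{0,\dots,d\}$. A path is a Lipschitz map $X:[0,1]\to\mathbb R^D$ with $X_0=0$, and its length is $\ell(X)=\sum_i\int|dX^i|$. For a word $w=i_1\cdots i_n$, set
$$S^w(X)=\int_{t_1<\dots<t_n}dX^{i_1}_{t_1}\cdots dX^{i_n}_{t_n}.$$
These functions are linearly independent. A *series* is a real linear form $c$ on noncommutative polynomials in $\mathcal A$. We identify it with $\sum_wc(w)S^w$, always summed degree by degree. The Hilbert norm of Fermanian et al. (2021) is given by $\sum_w(c(w)/|w|!)^2$.

An *analytic system* consists of a complex Banach space $E$, with bounded holomorphic vector fields $F^0,\dots,F^d$ and a bounded holomorphic function $g$ on its open unit ball. Its output is $g(H_1)$, where
$$dH_t=\sum_iF^i(H_t)\,dX^i_t,\qquad H_0=0.\tag{1}$$
Its series is $c(i_1\cdots i_n)=L_{i_1}\cdots L_{i_n}g(0)$, where $L_i$ is differentiation along $F^i$. If $\|F^i\|\le K$ for all $i$, the output on $zX$ is holomorphic for $|z|K\ell(X)<1$, with Taylor series $\sum_wz^{|w|}c(w)S^w(X)$.

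Let $\mathscr S(K)$ be the set of series of systems with $\|F^i\|\le K$ and $|g|\le1$. A series is *realizable* if it is a multiple of an element of some $\mathscr S(K)$.

**Recurrent neural networks.** Regard $X^0$ as time and $x=(X^1,\dots,X^d)$ as the input. A RNN is
$$dH_t=f(H_t,x_t)\,dX^0_t,\qquad H_0=0,\qquad\text{with output }\psi^\top H_1.\tag{2}$$
If $f$ is analytic, as for GRU and LSTM cells, a rescaling of the state $(H,x)$ turns (2) into an analytic system, whatever the weights. The operators $L_1,\dots,L_d$ commute and annihilate the readout. Hence, for all words $w,w'$ and all $i,j\ge1$,
$$c(\emptyset)=0,\qquad c(wi)=0,\qquad c(w\,ij\,w')=c(w\,ji\,w').\tag{3}$$
We call a series *recurrent* if it satisfies (3).

A *tanh network* has $f(h,x)=\tanh(Uh+Vx+b)$, with real parameters and any finite width. Writing $U_a,V_a$ for the rows of $U,V$, we define its norm as
$$\max\Big(\|\psi\|_1,\ \max_a\frac{\|U_a\|_1+\|V_a\|_1}{1+|b_a|}\Big).\tag{4}$$
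The denominator is comparable to the radius of convergence of $\tanh$ at $b_a$, and Section 4 explains why it is there. Let $\mathscr N(K)$ be the set of coefficientwise limits of series of tanh networks of norm at most $K$. These are the infinitely wide networks of norm at most $K$.

**Overview.** Section 2 gives the characterization, Section 3 its consequences, and Section 4 its limits. The proofs are in the Appendix.

## 2 Characterizing RNN

**Roadmap.** Proposition 1 gives a necessary condition for realizability. Propositions 2 and 3 turn this condition into an expansion on trees, which proves that it is sufficient (Theorem 1). Proposition 4 implements the trees with real tanh neurons, and Theorem 2 follows.

### 2.1 From systems to Lie brackets

A *bracket* is a letter or a formal pair $[\gamma,\gamma']$ of brackets. It is evaluated as a polynomial by $[\gamma,\gamma']=\gamma\gamma'-\gamma'\gamma$. Its degree $|\beta|$ is its number of letters. Its *weight* is defined by $\beta!=1$ for a letter, and $\beta!=|\beta|\,\gamma!\,\gamma'!$ for $\beta=[\gamma,\gamma']$. We write $\operatorname{ad}_\gamma=[\gamma,\cdot\,]$.

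**Definition 1.** The class $\mathscr C(R)$ consists of the series such that, for all $k\ge0$ and all brackets $\beta_1,\dots,\beta_k$,
$$|c(\beta_1\cdots\beta_k)|\le k!\prod_{j=1}^kR^{|\beta_j|}\beta_j!\,.\tag{5}$$

**Example 1.** When the $\beta_j$ are letters, (5) is the usual bound $|c(w)|\le R^{|w|}|w|!$. The bracket $\operatorname{ad}_1^{n-1}0$ has weight $n!$. However, a perfectly balanced bracket of degree $n$ has weight at most $4^n$. Condition (5) therefore forces cancellations of factorial size among the coefficients.

**Proposition 1.** *For every $K>0$, $\mathscr S(K)\subset\mathscr C(2eK)$.*

### 2.2 From Lie brackets to trees

Set $Y_0=\mathcal A$. Given $Y_{r-1}$, choose an element $\eta_r$ of least degree in it, and set
$$Y_r=\{\operatorname{ad}_{\eta_r}^p\gamma:\ p\ge0,\ \gamma\in Y_{r-1}\setminus\{\eta_r\}\}.$$
We take the letters in the order $1,\dots,d,0$ and break later ties arbitrarily. This is Lazard's elimination, and the $\eta_r$ are the *Hall brackets* (Reutenauer, 1993). A *Hall monomial* is a product $\eta_{r_1}\cdots\eta_{r_k}$ with $r_1\ge\dots\ge r_k$.

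Every element of $Y_r$ can be written uniquely as
$$\beta=[\gamma_k,[\dots,[\gamma_1,i]\dots]],\tag{6}$$
where $i$ is a letter and $\gamma_1,\dots,\gamma_k\in\{\eta_1,\dots,\eta_r\}$ have nondecreasing indices. If $\eta$ occurs $p_\eta$ times among the $\gamma_j$, define recursively
$$\zeta_\beta(t)=\int_0^t\prod_\eta\frac{\zeta_\eta(s)^{p_\eta}}{p_\eta!}\,dX^i_s,\qquad\nu(\beta)=k!\prod_{j=1}^k\nu(\gamma_j).$$
An omitted time argument means $t=1$.

**Proposition 2** (Sussmann, 1986). *In each degree,*
$$\sum_wS^w(X)\,w=\cdots\exp(\zeta_{\eta_2}\eta_2)\exp(\zeta_{\eta_1}\eta_1).$$

The weights $\beta!$ can grow factorially, while the coordinates $\zeta_\beta$ need not decay factorially. The main observation is that these two difficulties never affect the same Hall bracket. The coordinate $\zeta_\beta$ carries a factor $1/\nu(\beta)$, and this factor compensates for the weight.

**Proposition 3.** *Every Hall bracket satisfies $\beta!\le16^{|\beta|}\nu(\beta)$.*

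A *forest* $\omega=\tau_1\cdots\tau_k$ is an ordered, possibly empty, list of trees. A *tree* $[\omega]_i$ is a forest attached to a root labelled $i\in\mathcal A$. Define
$$X^\omega_t=\prod_jX^{\tau_j}_t,\qquad X^{[\omega]_i}_t=\int_0^tX^\omega_s\,dX^i_s.$$
Let $|\omega|$ be the number of vertices. Splitting the domain of integration shows that $X^\omega$ is a sum of at most $|\omega|!$ terms $S^w$ of degree $|\omega|$. There are at most $4^n$ unlabelled forests with $n$ vertices, so
$$\#\{\omega:|\omega|=n\}\le(4D)^n,\qquad\sum_{|\omega|=n}|X^\omega_t|\le(4\ell(X))^n.\tag{7}$$
Let $\mathscr F(\lambda)$ be the set of series $\sum_\omega a_\omega X^\omega$ with $|a_\omega|\le\lambda^{|\omega|}$.

**Theorem 1.** *For all $K,R,\lambda>0$,*
$$\mathscr S(K)\subset\mathscr C(2eK),\qquad\mathscr C(R)\subset\mathscr F(16R),\qquad\mathscr F(\lambda)\subset2\,\mathscr S(4\lambda).$$
*In particular, a series is realizable if and only if some nonzero multiple of it satisfies (5) for some $R$. It suffices to test (5) on Hall monomials.*

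The constants depend on neither the state dimension nor the input dimension.

### 2.3 From trees to a kernel, and back to networks

Call a tree *admissible* if its root and all its non-leaf vertices are labelled $0$. On $\mathscr X_\lambda=\{X:\ell(X)\le1/(8\lambda)\}$, set
$$\kappa_{s,t}(X,Y)=\sum_{\tau\text{ admissible}}\lambda^{2|\tau|}X^\tau_sY^\tau_t.$$
The *tree kernel* is $\kappa_{1,1}$. By (7), it is bounded by $1/3$. Each child of the root is an admissible tree or a single input letter, so summing over the number of children gives
$$\kappa_{s,t}=\int_0^s\!\!\int_0^t\frac{\lambda^2\,dY^0_v\,dX^0_u}{1-\kappa_{u,v}-\lambda^2\langle x_u,y_v\rangle}.$$
The RKHS $\mathscr H_\lambda$ consists of the functions $\sum_\tau a_\tau\lambda^{|\tau|}X^\tau$, with $\tau$ admissible and $a\in\ell^2$. The norm is the least $\ell^2$ norm of such a representation. Each of these functions determines its series, and we write $\mathscr B(\lambda)$ for the set of series of the unit ball.

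To return to networks, we must multiply hidden states to arbitrary precision while keeping the norm (4) bounded.

**Proposition 4.** *For every $k\ge0$, the product $z_1\cdots z_k$ is a uniform limit, on a complex neighborhood of $0$, of finite sums $\sum_l\mu_l\tanh(w_l^\top z+b_l)$ with real parameters satisfying*
$$\sum_l|\mu_l|\le16,\qquad\|w_l\|_1\le9(1+|b_l|).$$

Let $\mathscr C_{\rm rec}(R)$ be the set of recurrent series in $\mathscr C(R)$.

**Theorem 2.** *For all $K,R,\lambda>0$,*
$$\mathscr N(K)\subset\mathscr C_{\rm rec}(16eK),\qquad\mathscr C_{\rm rec}(R)\subset\mathscr B(256DR),\qquad\mathscr B(\lambda)\subset\mathscr N(576\sqrt D\,\lambda).$$
*Moreover, if the series of tanh networks of norm at most $K$ converge coefficientwise, then their outputs converge to the sum of the limit series, uniformly on $\{\ell(X)\le1/(16K)\}$.*

Thus, for any recurrent series, three quantities agree up to factors depending only on $d$: the least network norm, the least $R$ in (5), and the least $\lambda$ for which the series lies in $\mathscr B(\lambda)$. By Proposition 1, the series of every GRU or LSTM is also that of an infinitely wide tanh network of finite norm.

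The unit ball of any RKHS is closed under pointwise limits. The last inclusion therefore shows that the tree kernel is minimal up to rescaling.

**Corollary 1.** *Consider any RKHS on a set of paths of length at most $1/(16K)$. If its unit ball contains all tanh networks of norm at most $K$, then it contains the restriction of the unit ball of $\mathscr H_\lambda$, for $\lambda=K/(576\sqrt D)$.*

## 3 Separation, regularization and convergence

### 3.1 Comparison with signature kernels

Given weights $\phi_n>0$, let $\mathscr T_\phi$ be the Hilbert space of recurrent series with $\sum_wc(w)^2/\phi_{|w|}^2<\infty$. These norms correspond to weighted signature kernels (Cass et al., 2024). The choice of Fermanian et al. (2021) is $\phi_n=n!$.

**Theorem 3.** *Suppose that $\mathscr T_\phi$ contains the series of the single neuron $\int\tanh(vX^1)\,dX^0$ for some $v>0$. Then the realizable series form a meagre subset of $\mathscr T_\phi$.*

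*For $\phi_n=n!$, there are an explicit $c\in\mathscr T_\phi$ and a constant $c_0>0$ with the following property. For infinitely many $n$, every analytic system with $\|F^i\|\le K$ and $|g|\le M$ that matches $c$ in degree $n$ has $K\ge c_0\,n\,M^{-1/n}$.*

### 3.2 Regularization

Fermanian et al. (2021) ask for tractable surrogates of their norm, whose truncation at level $n$ involves about $D^n$ coefficients. For a tanh network, let $\sigma_k=\tanh^{(k)}(b)/k!$ coordinatewise, and let $\odot$ denote the entrywise product. Starting from $P_0=0$, iterate
$$P_{j+1}=\lambda^{-2}\sum_{k\ge0}\sigma_k\sigma_k^\top\odot\big(UP_jU^\top+\lambda^{-2}VV^\top\big)^{\odot k}.\tag{8}$$
Set $\Omega=\lim_j\psi^\top P_j\psi$ if the iterates are defined and bounded, and $\Omega=\infty$ otherwise. Each step needs two matrix products and one scalar power series per entry.

**Theorem 4.** *Let $\widehat{\mathscr R}$ be an empirical risk with continuous nonnegative loss and data in $\mathscr X_\lambda$, and let $\mu>0$. Then*
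$$\inf_{\text{tanh networks}}\big(\widehat{\mathscr R}+\mu\Omega\big)=\min_{\xi\in\mathscr H_\lambda}\big(\widehat{\mathscr R}(\xi)+\mu\|\xi\|^2_{\mathscr H_\lambda}\big).$$
*If $\lambda\le1/(2\sqrt D)$, then the series $c$ of every tanh network also satisfies $\sum_w(c(w)/|w|!)^2\le\Omega$.*

### 3.3 Convergence of Sussmann's product

Proposition 2 is a formal identity. Its convergence for analytic vector fields was stated as an open problem by Beauchard et al. (2023). Proposition 3 gives it for Hall bases ordered by degree. We do not know whether this by-product has since been obtained independently.

Let $F^\beta$ be the iterated Lie bracket of the $F^i$ indexed by $\beta$, and let $\Phi_r$ be the time-one flow of $\zeta_{\eta_r}F^{\eta_r}$.

**Theorem 5.** *Suppose that $\|F^i\|\le K$ and $q:=256eK\ell(X)<1$. Then*
$$\sum_r|\zeta_{\eta_r}|\sup_{\|h\|\le1/2}\|F^{\eta_r}(h)\|<\frac14.$$
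*For $\|h\|\le1/4$, the solution of (1) started at $h$ satisfies $\|H_1-\Phi_1\circ\dots\circ\Phi_r(h)\|\le q^{|\eta_{r+1}|}$.*

## 4 Discussion and conclusion

**Role of the biases.** Theorem 2 fails without the denominator in (4). Suppose that the row norms and the readout norm are bounded. The outputs for zero input are then holomorphic in a fixed strip around the time axis, and uniformly $O(1+|t|)$ there. By Montel's theorem the same holds for their limits, which excludes even $t^2$. The norm (4) admits saturated neurons with large weights, and these remove the obstruction.

**Long inputs.** Theorems 1 and 2 decide which series are realizable, and the realizations reproduce their sums on short paths. They do not characterize network outputs on paths of arbitrary length. That global problem remains open. We have also not optimized the constants.

**Conclusion.** Within their radius of convergence, and up to rescaling, infinitely wide RNN of bounded norm coincide with a kernel ball. The kernel is built on trees, and the cancellations (5) along Lie brackets are exactly what distinguishes its functions from the other recurrent series.

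## Appendix: Proofs

### A.1 Proof of Proposition 1

We use Nagumo's form of the Cauchy estimate. Let $\delta=1-\|h\|$, and suppose that a holomorphic map satisfies $\|G(h)\|\le A\delta^{1-n}$ on the unit ball, with $n\ge1$. Cauchy's inequality on the ball of radius $\delta/n$ around $h$ gives $\|DG(h)\|\le enA\delta^{-n}$.

The iterated commutator $L_\beta$ is differentiation along $F^\beta$, where $F^{[\gamma,\gamma']}=DF^{\gamma'}F^\gamma-DF^\gamma F^{\gamma'}$. By induction,
$$\|F^\beta(h)\|\le\beta!\,K^{|\beta|}(e/\delta)^{|\beta|-1},\qquad\text{so}\qquad\sup_{\|h\|\le1/2}\|F^\beta(h)\|\le\frac{(2eK)^{|\beta|}\beta!}{2e}.\tag{9}$$
Now $c(\beta_1\cdots\beta_k)=L_{\beta_1}\cdots L_{\beta_k}g(0)$. Start from the ball of radius $1/2$ and lose $1/(2k)$ of radius at each derivative. Cauchy's inequality yields
$$|c(\beta_1\cdots\beta_k)|\le(2k)^k\prod_j\frac{(2eK)^{|\beta_j|}\beta_j!}{2e}.$$
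Since $k^k\le e^kk!$, this is (5). The case $k=0$ is $|g(0)|\le1$. ∎

### A.2 Proof of Proposition 2

Each $Y_r$ has finitely many elements in each degree. A step removes one element of least degree and creates only elements of larger degree. Thus the $\eta_r$ are distinct, and $|\eta_r|$ is nondecreasing and tends to infinity.

Let $S^{(0)}_t$ be the signature on $[0,t]$, and set $S^{(r)}_t=S^{(r-1)}_t\exp(-\zeta_{\eta_r}(t)\eta_r)$. We claim that
$$dS^{(r)}=S^{(r)}\sum_{\gamma\in Y_r}\gamma\,d\zeta_\gamma.$$
For $r=0$ this is the equation of the signature. If it holds at $r-1$, then, with $\eta=\eta_r$,
$$dS^{(r)}=S^{(r)}\sum_{\gamma\in Y_{r-1}\setminus\{\eta\}}e^{\zeta_\eta\eta}\gamma e^{-\zeta_\eta\eta}\,d\zeta_\gamma=S^{(r)}\sum_{\gamma\in Y_{r-1}\setminus\{\eta\}}\sum_{p\ge0}\frac{\zeta_\eta^p}{p!}\operatorname{ad}_\eta^p\gamma\;d\zeta_\gamma,$$
which is the claim at $r$. Since $S^{(r)}_0=1$, the series $S^{(r)}-1$ has no term of degree below $|\eta_{r+1}|$. ∎

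### A.3 Proof of Proposition 3

Write $\beta$ as in (6), with $k\ge1$. The degrees $|\gamma_j|$ are nondecreasing. Moreover, $\beta$ was created as $\operatorname{ad}_{\gamma_k}^p\gamma$, with $p\ge1$ and $|\gamma|\ge|\gamma_k|$. Hence
$$|\gamma_j|\le|\beta|/2\quad\text{for all }j.\tag{10}$$
By the definition of the weight,
$$\beta!=\prod_{j=1}^k\big(1+|\gamma_1|+\dots+|\gamma_j|\big)\gamma_j!\le k!\prod_{j=1}^k2|\gamma_j|\,\gamma_j!\,.$$
Associate with $\beta$ the tree $\tau(\beta)=[\tau(\gamma_1)\cdots\tau(\gamma_k)]_i$, which has $n=|\beta|$ vertices. Let $n_v$ be the size of the subtree rooted at $v$. Dividing the last inequality by $\nu(\beta)$ and iterating gives
$$\beta!/\nu(\beta)\le2^n\prod_vn_v.$$
By (10), subtree sizes at least double from a child to its parent. The vertices with $2^j\le n_v<2^{j+1}$ therefore have disjoint subtrees, and there are at most $n2^{-j}$ of them. Thus
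$$\sum_v\log_2n_v\le n\sum_{j\ge1}(j+1)2^{-j}=3n.\qquad∎$$

### A.4 Proof of Theorem 1

The first inclusion is Proposition 1.

**Second inclusion.** For a Hall monomial $\boldsymbol\beta=\beta_1\cdots\beta_k$, let $\mathcal P(\boldsymbol\beta)$ be the set of distinct forests obtained from $\tau(\beta_1)\cdots\tau(\beta_k)$ by reordering the trees and the children of each vertex. A Hall bracket is determined by the letter $i$ and the multiset of the $\gamma_j$ in (6). By induction, $\boldsymbol\beta$ can be recovered from any element of $\mathcal P(\boldsymbol\beta)$, so these sets are disjoint.

If $\eta$ occurs $p_\eta$ times in $\boldsymbol\beta$, then at all times
$$\prod_\eta\frac{\zeta_\eta^{p_\eta}}{p_\eta!}=\frac1{k!\prod_j\nu(\beta_j)}\sum_{\omega\in\mathcal P(\boldsymbol\beta)}X^\omega.\tag{11}$$
We check this by induction on the degree. For a single bracket (6), integrate the identity for $\gamma_k\cdots\gamma_1$ against $dX^i$. For a general monomial, multiply the identities for its factors and sum over their $k!/\prod_\eta p_\eta!$ distinct rearrangements.

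Expand the product in Proposition 2 and apply $c$. By (11), we obtain $c=\sum_\omega a_\omega X^\omega$, where
$$a_\omega=\frac{c(\beta_1\cdots\beta_k)}{k!\prod_j\nu(\beta_j)}\quad\text{if }\omega\in\mathcal P(\beta_1\cdots\beta_k),\tag{12}$$
and $a_\omega=0$ for all other forests. Condition (5) on Hall monomials and Proposition 3 give $|a_\omega|\le(16R)^{|\omega|}$.

**Third inclusion.** Let $E$ be the complex $\ell^1$ space indexed by trees. For $h\in E$, write $h^{\tau_1\cdots\tau_k}=\prod_jh_{\tau_j}$. On the unit ball,
$$\sum_\omega|(h/2)^\omega|=\sum_k(\|h\|/2)^k\le2.$$
Let $F^i(h)$ have coordinate $2\lambda(h/2)^\omega$ at $[\omega]_i$, and coordinate $0$ at trees with another root label. Let $g(h)=\sum_\omega a_\omega\lambda^{-|\omega|}(h/2)^\omega$.

These maps are uniformly convergent sums of bounded homogeneous polynomials, hence holomorphic, and they satisfy $\|F^i\|\le4\lambda$ and $|g|\le2$. For short paths, induction on $|\tau|$ shows that the solution of (1) has coordinates $2\lambda^{|\tau|}X^\tau_t$. Its output is therefore $\sum_\omega a_\omega X^\omega$. ∎

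### A.5 Proof of Proposition 4

First note that, for real $b$ and complex $z$,
$$|\tanh(b+z)|\le2\quad\text{if }|z|\le(1+|b|)/4.\tag{13}$$
Indeed, if $|b|\le2$, then $|\operatorname{Im}z|\le\pi/4$ and the modulus is at most $1$. Otherwise $|\operatorname{Re}(b+z)|\ge5/4$, and the modulus is at most $\coth(5/4)$.

Consider the finite sums $\sum_l\mu_l\tanh(w_lz+b_l)$ with $w_l,b_l$ real, $|w_l|\le1+|b_l|$, $\mu_l$ complex and $\sum_l|\mu_l|\le1$. Let $\mathscr M$ be their uniform closure on $\{|z|\le1/4\}$. This set is closed and absolutely convex. It contains $1$, by letting $b\to\infty$. It therefore contains $s(wz+b)$ whenever $|w|\le|b|$, where $s(y)=(1+\tanh(y/2))/2$ is the logistic function.

**Exponentials.** Let $\alpha_j=(-1/4)^{j-1}$ for $j\ge1$. In the Banach algebra $\ell^1$ with Dirichlet convolution, $\alpha$ is at distance $1/3$ from the identity. It thus has an inverse $\rho$ with $\|\rho\|_1\le3/2$. For $|y|\le1$,
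$$y=\sum_{m,j\ge1}\rho_m\alpha_jy^{mj}=4\sum_{m\ge1}\rho_m\frac{y^m/4}{1+y^m/4}.$$
Take $y=e^{wz-|w|}$ with $w$ real. The last fraction equals $s(mwz-m|w|-\log4)$, so $e^{wz}\in6e^{|w|}\mathscr M$.

**Cauchy kernels.** Let $u$ lie on the square $\max(|\operatorname{Re}u|,|\operatorname{Im}u|)=2$, and set $G(z)=1/(u-z)$. If $\operatorname{Re}u=\pm2$, then
$$G(z)=\pm\int_0^\infty e^{\mp w(u-z)}\,dw\in6\mathscr M.$$
If $\operatorname{Im}u=\pm2$, apply the residue theorem to $G(y)\coth(y-z)$ in the strip $|\operatorname{Im}y|<\pi/2$. This gives
$$G(z)=\frac1{2\pi i}\int_{\mathbb R}\big(G(t+i\pi/2)-G(t-i\pi/2)\big)\tanh(z-t)\,dt.$$
By the Cauchy–Schwarz inequality, this mixture has total mass at most $\frac\pi2(4-\pi^2/4)^{-1/2}<6$. So $G\in6\mathscr M$ in this case too.

**Products.** Cauchy's formula on the square gives
$$z^k\in\frac{16}{2\pi}(2\sqrt2)^k\,6\mathscr M\subset16\cdot3^k\mathscr M.$$
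The coefficients $\mu_l$ can be taken real, by replacing an approximant $p(z)$ with $(p(z)+\overline{p(\bar z)})/2$. This settles $k=0$. For $k\ge1$ and independent uniform signs $\varepsilon_j$,
$$z_1\cdots z_k=\frac{k^k}{9^kk!}\,\mathbb E\Big[\varepsilon_1\cdots\varepsilon_k\Big(\frac9k\sum_j\varepsilon_jz_j\Big)^k\Big].$$
Approximate each $k$th power as above. The total mass is at most $16(3e/9)^k\le16$, and the inner weights satisfy $\|w_l\|_1\le9(1+|b_l|)$. ∎

### A.6 Proof of Theorem 2

**First inclusion.** For a tanh network of norm at most $K$, use the state $4K(H,x)$ with the supremum norm. By (13), the vector fields are bounded by $8K$ on the unit ball, and the readout is bounded by $1$. The series thus belongs to $\mathscr S(8K)\subset\mathscr C(16eK)$. Conditions (3) and (5) pass to coefficientwise limits.

By Cauchy's inequality in the dilation parameter, the degree-$n$ term of the output is at most $(8K\ell(X))^n$. This proves the assertion on uniform convergence.

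**Second inclusion.** Let $c\in\mathscr C_{\rm rec}(R)$, and consider the expansion (12). We claim that $a_\omega\ne0$ only if $\omega$ is a nonempty forest of admissible trees. The empty forest is excluded by $c(\emptyset)=0$, and two cases remain.

- A non-leaf vertex has a label $i\ge1$. The Hall monomial then contains a sub-bracket $[\gamma_1,i]$, where $\gamma_1$ was eliminated before $i$ and so is an input letter. The monomial lies in the two-sided ideal generated by commutators of input letters, and $c$ vanishes on that ideal by (3).
- Some tree of $\omega$ is a single input letter. Since the input letters are eliminated first, the Hall monomial ends with an input letter, and $c$ vanishes on it by (3).

For a nonempty forest $\omega$ of admissible trees, the product rule gives $X^\omega=\sum_jX^{[\omega_j]_0}$, where $\omega_j$ is obtained by deleting the $j$th root. Each $[\omega_j]_0$ is admissible and has $|\omega|$ vertices. Hence $c=\sum_\tau a'_\tau X^\tau$ over admissible trees, and by (7),
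$$\sum_{|\tau|=n}|a'_\tau|\le n(64DR)^n\le(128DR)^n.$$
For $\lambda=256DR$, the sequence $(a'_\tau\lambda^{-|\tau|})$ has $\ell^1$ norm at most $1$, and so $c\in\mathscr B(\lambda)$.

**Third inclusion.** Multiplying $c(w)$ by $r^{|w|}$ maps $\mathscr B(\lambda)$ onto $\mathscr B(r\lambda)$. On networks, this operation multiplies $(U,V,\psi)$ by $r$, so it maps $\mathscr N(K)$ onto $\mathscr N(rK)$. We may therefore take $\lambda=1/(4\sqrt D)$. By (7) and the Cauchy–Schwarz inequality, any $c\in\mathscr B(\lambda)$ is then $\sum_\tau a_\tau X^\tau$ with $\sum_\tau|a_\tau|\le1$.

Fix $n$. For each $k<n$, take an approximant $\sum_l\mu_{kl}\tanh(w_{kl}^\top z+b_{kl})$ from Proposition 4. For each admissible tree $\tau=[\tau_1\cdots\tau_k]_0$ with $|\tau|\le n$, introduce neurons
$$dH_{\tau,l}=\tanh\big(w_{kl}^\top(y_{\tau_1},\dots,y_{\tau_k})+b_{kl}\big)\,dX^0,\qquad y_\tau=\sum_l\mu_{kl}H_{\tau,l},$$
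where $y_{\tau_j}=X^i$ if $\tau_j$ is the input letter $i$. With the readout $\sum_{|\tau|\le n}a_\tau y_\tau$, this is a finite tanh network of norm at most $9\cdot16=144$.

The $y_\tau$ solve a closed system. As the approximants converge, its vector field converges near $0$, with all derivatives, to that of $dy_\tau=\prod_jy_{\tau_j}\,dX^0$. The solution of the latter system is $y_\tau=X^\tau$. Each coefficient of a series is a polynomial in finitely many derivatives at $0$, so $\sum_{|\tau|\le n}a_\tau X^\tau\in\mathscr N(144)$. Letting $n\to\infty$ gives $c\in\mathscr N(144)$. ∎

### A.7 Proof of Theorem 3

The series of the neuron has coefficient $v^p\tanh^{(p)}(0)$ at the word $1^p0$. For odd $p$, we have $|\tanh^{(p)}(0)|\ge(2/\pi)^{p+1}p!$. The hypothesis thus gives $\delta>0$ such that $\phi_{p+1}\ge\delta^pp!$ for all odd $p$.

Let $\beta_1$ and $\beta_2$ be the letters $1$ and $0$, and let $\beta_{j+1}=[\beta_j,\beta_{j-1}]$. The degrees $p_j$ are the Fibonacci numbers. The ratios $r_j=\log(\beta_j!)/p_j$ satisfy
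$$r_{j+1}\le\max(r_j,r_{j-1})+\frac{\log p_{j+1}}{p_{j+1}}.$$
They are therefore bounded, and $\beta_j!\le C^{p_j}$ for an absolute constant $C$.

By induction, the polynomial $\beta_j$ has a lexicographically first word $w_j$, with coefficient $\pm1$. Indeed, the letter counts of $w_j$ and $w_{j-1}$ form a matrix of determinant $\pm1$. These words are then not powers of a common word, so they do not commute. The smaller of $w_jw_{j-1}$ and $w_{j-1}w_j$ is $w_{j+1}$.

Set $c(w_j0)=\phi_{p_j+1}/j$ for the infinitely many $j\ge4$ with $p_j$ odd, and set $c=0$ on all other words. This series is recurrent and belongs to $\mathscr T_\phi$. Suppose that a system with bounds $K$ and $M$ matches it in degree $n=p_j+1$. Proposition 1, applied to the product of $\beta_j$ and the letter $0$, gives
$$\frac{\delta^{n-1}(n-1)!}{j}\le|c(\beta_j\,0)|\le2M(2eK)^nC^{n-1}.$$
By Stirling's formula, $K\ge c_0nM^{-1/n}$, so $c$ is not realizable. The argument applies to $\phi_n=n!$, for which the hypothesis holds with $v=1$.

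By Theorem 1, the realizable elements of $\mathscr T_\phi$ are the union of the closed sets $M\mathscr C(R)\cap\mathscr T_\phi$ over positive integers $M,R$. This union is a proper linear subspace, so each of these sets has empty interior. ∎

### A.8 Proof of Theorem 4

**Meaning of the penalty.** For an admissible tree $\tau=[\tau_1\cdots\tau_k]_0$, define
$$A_\tau=\sigma_k\odot z_{\tau_1}\odot\dots\odot z_{\tau_k}.$$
Here $z_{\tau_j}=UA_{\tau_j}$ if $\tau_j$ is admissible, and $z_{\tau_j}$ is the $i$th column of $V$ if $\tau_j$ is the input letter $i$. Expanding (2) degree by degree shows that the series of $H$ is $\sum_\tau A_\tau X^\tau$.

By induction, the iterate $P_j$ in (8) is the sum of $\lambda^{-2|\tau|}A_\tau A_\tau^\top$ over the trees with at most $j$ labels $0$ on each branch. All terms are positive semidefinite, which justifies the rearrangements. Thus, when $\Omega$ is finite,
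$$\Omega=\|\alpha\|_2^2,\qquad\text{where }\alpha_\tau=\lambda^{-|\tau|}\psi^\top A_\tau.$$
In that case, let $X\in\mathscr X_\lambda$. By (7), the tree series evaluated at $zX$ is holomorphic for $|z|<2$. The output on $zX$ is real analytic in $z\in\mathbb R$. The two agree near $0$, hence at $z=1$. The output therefore belongs to $\mathscr H_\lambda$, with squared norm at most $\Omega$. This proves that the left-hand side in the theorem is at least the right-hand side, whose minimum exists by the representer theorem.

**Density.** Let $\ell^2_{\rm sym}$ be the space of square-summable sequences on admissible trees that are invariant under reordering children. The sequences $\alpha$ of networks with finite $\Omega$ lie in $\ell^2_{\rm sym}$. They form a linear subspace, since networks can be run in parallel. We show that this subspace is dense.

Let $a\in\ell^2_{\rm sym}$ be orthogonal to it, and fix an admissible tree $\tau$. Following Butcher's independence argument, build a network with one neuron for each vertex of $\tau$ labelled $0$. Each non-root vertex $v$ feeds its neuron, or its input coordinate, to its parent with weight $w_v$. The readout is the root neuron. All biases equal one number at which neither $\tanh$ nor any of its derivatives vanishes.

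Since $|\tanh|\le1$ on $\{|\operatorname{Im}z|\le\pi/4\}$, we have $\|\sigma_k\|_\infty\le(4/\pi)^k$. It follows that $\|A_{\tau'}\|_\infty\le(4\|w\|_1/\pi)^{|\tau'|-1}$ for every admissible $\tau'$. For small $w$, the penalty is therefore finite, and $\langle a,\alpha(w)\rangle$ is a convergent power series that vanishes identically.

The terms of $\alpha_{\tau'}(w)$ are indexed by the maps from $\tau'$ to $\tau$ that preserve the root, the labels and the parent relation. The monomial $\prod_vw_v$ arises exactly when the map is an isomorphism. Its coefficient is nonzero and is the same for all reorderings $\tau'$ of $\tau$. Hence $a_\tau=0$, which proves density.

**Conclusion.** The function $X^\tau$ is unchanged by reordering, so the least-norm representation $a$ of any $\xi\in\mathscr H_\lambda$ lies in $\ell^2_{\rm sym}$. Choose networks with $\alpha\to a$. Their outputs converge uniformly to $\xi$, and $\Omega\to\|\xi\|^2_{\mathscr H_\lambda}$. This proves the reverse inequality.

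Finally, $X^\tau$ is a sum of at most $|\tau|!$ terms $S^w$, so (7) gives
$$\Big(\sum_{|w|=n}\big(c(w)/n!\big)^2\Big)^{1/2}\le\lambda^n\sum_{|\tau|=n}|\alpha_\tau|\le(2\sqrt D\lambda)^n\Big(\sum_{|\tau|=n}\alpha_\tau^2\Big)^{1/2}.$$
Squaring and summing over $n$ proves the last assertion. ∎

### A.9 Proof of Theorem 5

We may assume $q>0$. By (11), $|\zeta_\eta|\le\nu(\eta)^{-1}\sum_{\tau\in\mathcal P(\eta)}|X^\tau|$, and the sets $\mathcal P(\eta)$ are disjoint. Combining (9), Proposition 3 and (7), we get
$$\sum_r|\zeta_{\eta_r}|\sup_{\|h\|\le1/2}\|F^{\eta_r}(h)\|\le\frac1{2e}\sum_{n\ge1}\big(128eK\ell(X)\big)^n<\frac1{2e}<\frac14.$$
The same bound holds for $zX$ with $z$ complex and $|z|<1/q$, where $\zeta_\eta$ becomes $z^{|\eta|}\zeta_\eta$. For such $z$, both $\Phi_1\circ\dots\circ\Phi_r(h)$ and $H_1$ are defined, lie in the ball of radius $1/2$, and are holomorphic in $z$.

For a continuous linear form $g$, the Taylor series of $g(\Phi_1\circ\dots\circ\Phi_r(h))$ is
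$$\exp\big(z^{|\eta_r|}\zeta_{\eta_r}L_{\eta_r}\big)\cdots\exp\big(z^{|\eta_1|}\zeta_{\eta_1}L_{\eta_1}\big)g(h).$$
By Proposition 2, it agrees with that of $g(H_1)$ below order $|\eta_{r+1}|$. The difference of the two states is bounded by $1$ on the disc $|z|<1/q$. The Schwarz lemma then bounds it by $q^{|\eta_{r+1}|}$ at $z=1$. ∎
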